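# Sharp rates for the inexact Bregman iteration with regular fidelities and real-valued regularizers, with an application to Poisson data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the speed of the inexact Bregman iteration in $\mathbb R^n$, for which Benfenati and Ruggiero gave an $O(1/k)$ bound on the error $F_k$ in the data fidelity. We allow any real-valued convex regularization term, with no smoothness or strict convexity, and nonincreasing inner tolerances. If the fidelity is coercive, grows with order $\gamma>1$ and has regularly shrinking level sets, we prove that $\sum_kF_k^{1-1/\gamma}<\infty$ under an explicit summability condition on the tolerances. When the order $\gamma$ is exact, no faster decay can be guaranteed for all regularizers. If, in addition, the minimizer is unique, the condition on the tolerances is also necessary. The constrained Kullback–Leibler fidelity of Poisson imaging is regular with $\gamma=2$, even for singular blur and zero counts. When it has a unique minimizer, the power tolerances proposed by Benfenati and Ruggiero give $F_k=o(1/k^2)$ and iterates of finite length.

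**Keywords.** Bregman iteration, Inexact Bregman iteration, Convergence rate, Image restoration, Poisson noise.

## 1. Introduction

This paper studies how fast the Bregman iteration fits the data when its subproblems are solved approximately. In variational image restoration, an object is estimated by solving

$$\min_{x\in\mathbb R^n} f_0(x)+\beta f_1(x),$$

where $f_0$ is a convex data fidelity that includes the constraints, $f_1$ is a convex regularization term and $\beta>0$. The Bregman iteration [1], introduced in imaging in [2] and applied to Poisson data in [3], replaces this problem by the sequence

$$x^{(k+1)}\in\operatorname{argmin}_x\ f_0(x)+\beta\big(f_1(x)-f_1(x^{(k)})-\langle p^{(k)},x-x^{(k)}\rangle\big),\qquad p^{(k)}\in\partial f_1(x^{(k)}).$$

Benfenati and Ruggiero [4] proposed an inexact version with two tolerances. The residual of the optimality condition is bounded by $\mu_k$, and $p^{(k)}$ is only a $\nu_k$-subgradient. Their main result [4, Proposition 4] assumes that $f_0$ has bounded level sets, $\sum\mu_k<\infty$ and $\sum k\nu_k<\infty$. It gives

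$$F_k:=\frac{f_0(x^{(k)})-\min f_0}{\beta}=O(1/k),$$

so that the iterates converge if the minimizer of $f_0$ is unique.

Related inexact schemes were studied in [5, 6] for strictly convex $f_1$. Yang and Toh [7] obtained the order $O(1/k)$ for essentially smooth Bregman functions under a weighted summability condition. Recent finite length results [8] concern separable, strongly convex functions $f_1$ that are smooth inside their domain. None of these classes contains the Total Variation.

For nonsmooth regularizers, faster rates are known for special fidelities. In the least squares case the iteration is dual to the Euclidean proximal point method. Error estimates are given in [9, 10], and the effect of inner errors for piecewise linear $f_1$ is analysed in [11]. Bounded proximal sequences in $\mathbb R^n$ have finite length [12, 13], which yields $\sum\sqrt{F_k}<\infty$ for the exact, unconstrained least squares iteration. For penalties that are powers of a norm, dual and ergodic primal rates are proved in [14]. These results do not cover the constrained Kullback–Leibler divergence.

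Our purpose is to determine the worst-case behavior of $F_k$ over all real-valued convex regularizers. We take nonincreasing tolerances and a fidelity with bounded level sets that is *regular of order $\gamma>1$* (Definition 2). Let $S$ be its set of minimizers and $s=1-1/\gamma$. The main result (Proposition 3) is

$$\sum_k\big(\mu_k+\nu_k^s+(\mu_k\operatorname{diam}S)^s\big)<\infty\quad\Longrightarrow\quad\sum_kF_k^s<\infty.\tag{1}$$

Every subanalytic fidelity with a unique minimizer is regular of some order, and the Poisson fidelity is regular of order 2.

The conclusion of (1) is optimal for each fidelity whose order is exact. If such a fidelity has a unique minimizer, the hypothesis of (1) is also necessary (Proposition 6). For slowly decreasing tolerances, including nonsummable ones, we give a rate that needs only a growth condition (Proposition 2). Compared with [4, Proposition 4], these rates require more of $f_0$ and $f_1$, but all the Poisson models considered in [4] meet the requirements.

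The proof of (1) groups the iterations according to the size of the error. Each group separates a projection of the current subgradient from the convex hull of the later ones, and a geometric inequality bounds the sum of these separations. The averaging over directions used for that inequality is inspired by the width arguments of [15, 12].

In section 2 we describe the scheme and prove the upper bounds. In section 3 we apply them to Poisson data, and in section 4 we show that they are sharp. The appendices contain the geometric inequality and a counterexample.

## 2. The inexact procedure and its rate of convergence

In this section we first prove convergence, then a rate under a growth condition, and finally (1). The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the sequence, but not on the iteration indices.

### 2.1. The problem and the inexact scheme

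We use the following assumptions.

- **(A)** $f_0$ and $f_1$ are proper, lower semicontinuous and convex, $\operatorname{dom}f_0\subset\operatorname{dom}f_1$, and the level sets of $f_0$ are bounded.
- **(B)** $f_1$ is finite on a neighborhood of $S=\operatorname{argmin}f_0$.

Assumption (A) is part of the setting of [4], and (B) holds for every real-valued $f_1$. We put

$$F=(f_0-\min f_0)/\beta,\qquad d(x)=\operatorname{dist}(x,S).$$

The set $S$ is nonempty, compact and convex. If $a>0$ bounds the diameter of $\{F\le1\}$, convexity gives

$$\|x-z\|\le a(1+F(x)),\qquad x\in\mathbb R^n,\ z\in S.\tag{2}$$

Recall that $p\in\partial_\nu f_1(x)$ means $f_1(y)\ge f_1(x)+\langle p,y-x\rangle-\nu$ for all $y$. After division of the subgradients of $f_0$ by $\beta$, the scheme of [4] reads as follows.

**Algorithm - Inexact Bregman**

Choose $x^{(0)}$ and $p^{(0)}\in\partial f_1(x^{(0)})$. For $k=1,2,\dots$, find $x^{(k)},q^{(k)},p^{(k)}$ such that

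$$q^{(k)}\in\partial F(x^{(k)}),\qquad p^{(k)}\in\partial_{\nu_k}f_1(x^{(k)}),\qquad\|\eta^{(k)}\|\le\mu_k,\tag{3}$$

where $\eta^{(k)}=q^{(k)}+p^{(k)}-p^{(k-1)}$.

Throughout the paper, $\{\mu_k\}_{k\ge1}$ and $\{\nu_k\}_{k\ge1}$ are nonnegative and nonincreasing, and $\nu_0=0$. The iteration is *exact* when all tolerances vanish. Our upper bounds hold for every sequence satisfying (3). We write

$$F_k=F(x^{(k)}),\qquad k'=\lceil k/2\rceil,\qquad\underline F_k=\min_{k'\le i\le k}F_i.$$

**Lemma 1** *For $0\le j<l$ and $y\in\operatorname{dom}f_1$,*

$$\sum_{i=j+1}^l\langle q^{(i)}-\eta^{(i)},x^{(i)}-y\rangle\le f_1(y)-f_1(x^{(j)})-\langle p^{(j)},y-x^{(j)}\rangle+\sum_{i=j}^l\nu_i.\tag{4}$$

Proof. Add the inequalities

$$f_1(x^{(i)})\ge f_1(x^{(i-1)})+\langle p^{(i-1)},x^{(i)}-x^{(i-1)}\rangle-\nu_{i-1},\qquad j<i\le l,$$

and $f_1(y)\ge f_1(x^{(l)})+\langle p^{(l)},y-x^{(l)}\rangle-\nu_l$. Then sum by parts and use $p^{(i-1)}-p^{(i)}=q^{(i)}-\eta^{(i)}$. □

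The sequence $\{F_k\}$ need not be monotone. We bound its increase by the tail averaging argument of Shamir and Zhang [16].

**Lemma 2** *Let $1\le J\le k$ and let $D$ be the diameter of $\{x^{(J)},\dots,x^{(k)}\}$. Then*

$$\max_{J\le l\le k}F_l\le F_J+(2+\log k)(\nu_J+D\mu_J).$$

Proof. Put $\xi=\nu_J+D\mu_J$ and fix $l\in[J,k]$. For $J\le j\le l$, let $A_j$ be the mean of $F_j,\dots,F_l$. Inequality (4) with $y=x^{(j)}$ and the convexity of $F$ give $A_j\le F_j+\xi$. Hence, for $j<l$,

$$(l-j)A_{j+1}=(l-j+1)A_j-F_j\le(l-j)A_j+\xi.$$

It follows that $F_l=A_l\le A_J+\xi\sum_{i=1}^{l-J}1/i\le F_J+(2+\log k)\xi$. □

**Proposition 1** *Assume (A) and $(\mu_k+\nu_k)\log k\to0$. Then $F_k\to0$ and $d(x^{(k)})\to0$. If (B) also holds, then $\{p^{(k)}\}$ is bounded.*

Proof. From (4) with $j=0$ and $y\in S$, and from (2),

$$\sum_{i=1}^k\big(F_i-a\mu_i(1+F_i)\big)\le C+\sum_{i=1}^k\nu_i.$$

Since $a\mu_i\le1/2$ for all large $i$, we obtain

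$$\sum_{i=1}^kF_i\le C\Big(1+\sum_{i=1}^k(\mu_i+\nu_i)\Big)=o(k).\tag{5}$$

Thus $\underline F_k\to0$. Choose $J\in[k',k]$ with $F_J=\underline F_k$, and put $\overline F=\max_{J\le l\le k}F_l$. In Lemma 2 we have $D\le2a(1+\overline F)$, so $\overline F\le o(1)(1+\overline F)$. Hence $F_k\to0$. The compactness of the level sets gives $d(x^{(k)})\to0$.

Under (B), $f_1$ is bounded on $\{d\le2\rho\}$ for some $\rho>0$. When $d(x^{(k)})\le\rho$ and $p^{(k)}\neq0$, the $\nu_k$-subgradient inequality at the point $x^{(k)}+\rho p^{(k)}/\|p^{(k)}\|$ gives $\rho\|p^{(k)}\|\le C+\nu_k$. □

### 2.2. The rate under a growth condition

**Definition 1** *The fidelity has growth of order $\gamma>1$ if there are $M,r_0>0$ such that*

$$d(x)\le MF(x)^{1/\gamma}\quad\text{whenever }F(x)\le r_0.\tag{6}$$

Given such a $\gamma$, we set

$$s=1-\frac1\gamma,\qquad e_k=\nu_k+\mu_k\operatorname{diam}S+\mu_k^{1/s}\quad(k\ge1).$$

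The sequence $\{e_k\}$ is nonincreasing.

**Proposition 2** *Assume (A), (B), growth of order $\gamma$ and $(\mu_k+\nu_k)\log k\to0$. Then, for large $k$,*

$$\underline F_k\le C\big(k^{-1/s}+e_{k'}\big),\qquad F_k\le C\big(\underline F_k+e_{k'}(\log k)^{1/s}\big).\tag{7}$$

Proof. By Proposition 1, there are $L$ and $k_0\ge1$ such that $\|p^{(i)}\|\le L$ for all $i$, and $F_i\le r_0$ for $i\ge k_0$. For $i\ge k_0$ and $z\in S$, Young's inequality gives

$$\langle\eta^{(i)},x^{(i)}-z\rangle\le\mu_i\big(\operatorname{diam}S+MF_i^{1/\gamma}\big)\le\tfrac12F_i+Ce_i.$$

Moreover, $\langle q^{(i)},x^{(i)}-z\rangle\ge F_i\ge0$. Take $y=x^{(j)}$ in (4) and add $\langle p^{(j)}-p^{(l)},x^{(j)}-z\rangle$ to both sides. For $k_0\le j\le l$ and $z\in S$ we obtain

$$\frac12\sum_{i=j+1}^l\langle q^{(i)},x^{(i)}-z\rangle\le\langle p^{(j)}-p^{(l)},x^{(j)}-z\rangle+C_0\sum_{i=j}^le_i.\tag{8}$$

To prove the first estimate, we may suppose $k'\ge k_0$ and $\underline F_k>8C_0e_{k'}$. For $k'\le j<k$, put $U_j=\sum_{i=j+1}^kF_i$. With $l=k$, the last term of (8) is at most $U_j/4$. Choosing $z$ nearest to $x^{(j)}$, we get

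$$U_j\le8LMF_j^{1/\gamma}.$$

Thus the $U_j$ are bounded independently of $k$, and $U_{j-1}-U_j=F_j\ge(U_j/8LM)^\gamma$ for $k'<j<k$.

Consequently, for every $u>0$, at most $Cu^{1-\gamma}$ of the $U_j$ lie in $(u,2u]$. Summing over dyadic intervals, we see that at most $Cu^{1-\gamma}$ of them exceed $u$. All indices $k'\le j\le3k/4$ satisfy $U_j>k\underline F_k/5$. Hence $k\le C(k\underline F_k)^{1-\gamma}$, that is, $\underline F_k\le Ck^{-1/s}$.

For the second estimate, take $J$ and $\overline F$ as in the proof of Proposition 1. Now $D\le\operatorname{diam}S+2M\overline F^{1/\gamma}$, so Lemma 2 and Young's inequality give

$$\overline F\le\underline F_k+\tfrac12\overline F+Ce_{k'}(2+\log k)^{1/s}.$$

Since $F_k\le\overline F$, the proof is complete. □

### 2.3. The summability of the errors

Even for the exact iteration, (7) gives only $F_k^s=O(1/k)$. Appendix B shows that growth alone does not make $F_k^s$ summable. We therefore also require the rescaled level sets to approach a limit shape.

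Let $W=\operatorname{span}(S-S)$. We denote by $\Pi_E$ the orthogonal projection onto a subspace $E$, and put $\pi=\Pi_{W^\perp}$.

**Definition 2** *The fidelity is regular of order $\gamma>1$ if there are $M,r_0,\kappa>0$ and a compact convex set $K\subset W^\perp$ with the following properties. Inequality (6) holds and, for all sufficiently small $t>0$ and all $z\in S$, the set*

$$K(t,z)=\{t^{-1}\pi(y-z):\ F(y)\le t^\gamma,\ \|y-z\|\le Mt\}$$

*is at Hausdorff distance at most $t^\kappa$ from $K$. The order is exact if $K\ne\{0\}$.*

Proposition 4 below gives a simple sufficient condition for regularity. We also need the following inequality, which is proved in Appendix A.

**Lemma 3** *For every $n$ and $\delta>0$ there is $\Gamma(n,\delta)$ such that any points $P_1,\dots,P_{N+1}\in\mathbb R^n$ satisfy*

$$\sum_{h=1}^N\operatorname{dist}\big(P_h,\operatorname{conv}\{P_{h+1},\dots,P_{N+1}\}\big)\le\delta\sum_{h=1}^N\|P_{h+1}-P_h\|+\Gamma(n,\delta)\max_{i,j}\|P_i-P_j\|.$$

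We can now state the main result.

**Proposition 3** *Assume (A) and (B), and let $f_0$ be regular of order $\gamma$. If $\sum_ke_k^s<\infty$, then*

$$\sum_{k=1}^\infty F_k^s<\infty\tag{9}$$

*and*

$$F_k=o(k^{-1/s})+O\big(e_{k'}(\log k)^{1/s}\big).\tag{10}$$

Proof. The tolerances are summable and nonincreasing, hence $o(1/k)$. Thus Propositions 1 and 2 and inequality (8) apply. Since $(k/2)\underline F_k^s\le\sum_{i\ge k'}F_i^s$, estimate (10) follows from (9) and (7). We prove (9) in four steps.

*(a) Grouping the iterations.* Put $t_h=2^{-h}$ for $h\ge h_0$, where $h_0$ is large enough for Definition 2 to apply. Let $j_h$ be the first index $j\ge k_0$ with $F_j\le t_h^\gamma$ and $e_j\le t_h^\gamma$. The sequence $\{j_h\}$ is nondecreasing.

If it is bounded, then $F_j=e_j=0$ for some $j\ge k_0$. In that case (8) with $z=x^{(j)}$ gives $F_i=0$ for all $i>j$. We may therefore suppose $j_h\to\infty$.

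Below, $\omega_h$ denotes the general term of a nonnegative summable sequence, which may change from line to line. For $i\ge j_h$ and $e_i>0$ we have $t_h^{-1}\le e_i^{-1/\gamma}$. Exchanging the sums gives

$$\sum_ht_h^{-1}\sum_{i\ge j_h}e_i\le2\sum_ie_i^s<\infty.\tag{11}$$

Let $I_h=\{j_h+1,\dots,j_{h+1}\}$, which may be empty, and let $z_h$ be the point of $S$ nearest to $x^{(j_h)}$. Define

$$a_h=t_h^{-1}\sum_{i\in I_h}\langle q^{(i)},x^{(i)}-z_h\rangle\ \ge\ t_h^{-1}\sum_{i\in I_h}F_i.$$

Every $i\in I_h$ except the last satisfies $F_i+e_i>(t_h/2)^\gamma$. By (11) and $\gamma>1$,

$$|I_h|\,t_h^{\gamma-1}\le2^\gamma a_h+\omega_h.\tag{12}$$

Since $F_i^s\le t_h^{\gamma-1}+F_i/t_h$, we get $\sum_{i\in I_h}F_i^s\le Ca_h+\omega_h$. It remains to prove that $\sum_ha_h<\infty$.

*(b) Separation of the subgradients.* Put

$$V=\operatorname{span}K,\qquad P_h=\Pi_{V\oplus W}\,p^{(j_h)},\qquad u_h=(x^{(j_h)}-z_h)/t_h.$$

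By (6), $\|u_h\|\le M$ and $\pi u_h\in K(t_h,z_h)$. Hence $\operatorname{dist}(u_h,V\oplus W)\le t_h^\kappa$.

For $h'>h$, apply (8) with $j=j_h$, $l=j_{h'}$ and $z=z_h$. Discard the nonnegative terms with $i\notin I_h$ and divide by $t_h$. Using (11) and $\|p^{(i)}\|\le L$, we find

$$a_h\le2\langle P_h-P_{h'},u_h\rangle+\omega_h,$$

where $\omega_h$ does not depend on $h'$. Taking convex combinations over $h'$ gives, for all $N\ge h$,

$$a_h\le2M\operatorname{dist}\big(P_h,\operatorname{conv}\{P_{h+1},\dots,P_{N+1}\}\big)+\omega_h.\tag{13}$$

*(c) Length of the sequence $\{P_h\}$.* Put

$$Q_h=\sum_{i\in I_h}q^{(i)}=p^{(j_h)}-p^{(j_{h+1})}+\sum_{i\in I_h}\eta^{(i)}.$$

Both the $Q_h$ and their partial sums are bounded. We have $0\in K$, because $0\in K(t,z)$. Thus $K$ has nonempty interior relative to $V$. Choose $z^\circ\in S$, $w^\circ\in K$ and $\rho>0$ such that

$$z^\circ+\{w\in W:\|w\|\le\rho\}\subset S,\qquad w^\circ+\{w\in V:\|w\|\le\rho\}\subset K.$$

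Since $\langle q^{(i)},x^{(i)}-z\rangle\ge0$ for all $z\in S$,

$$\rho\|\Pi_Wq^{(i)}\|\le\langle q^{(i)},x^{(i)}-z^\circ\rangle.$$

The right-hand side is summable by (4) with $j=0$, because the iterates are bounded and the tolerances are summable. Therefore $\|\Pi_WQ_h\|\le\omega_h$.

Now let $w\in K$. By regularity there is $y$ with $F(y)\le t_h^\gamma$ such that $v=(y-z_h)/t_h$ satisfies $\|v\|\le M$ and $\|\pi v-w\|\le t_h^\kappa$. The subgradient inequality gives

$$\langle q^{(i)},y-z_h\rangle\le t_h^\gamma+\langle q^{(i)},x^{(i)}-z_h\rangle.$$

Summing over $I_h$, we get $\langle Q_h,v\rangle\le|I_h|t_h^{\gamma-1}+a_h$. By (12), uniformly in $w\in K$,

$$\langle Q_h,w\rangle\le\langle Q_h,v\rangle+M\|\Pi_WQ_h\|+t_h^\kappa\|Q_h\|\le Ca_h+\omega_h.$$

Maximization over the ball centered at $w^\circ$ yields

$$\rho\|\Pi_VQ_h\|+\langle Q_h,w^\circ\rangle\le Ca_h+\omega_h.$$

The terms $\langle Q_h,w^\circ\rangle$ have bounded partial sums. With $\Sigma_N=\sum_{h=h_0}^Na_h$, we conclude that

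$$\sum_{h=h_0}^N\|P_{h+1}-P_h\|\le C_1(1+\Sigma_N),\tag{14}$$

where $C_1$ does not depend on $N$.

*(d) Conclusion.* By (13), (14) and Lemma 3,

$$\Sigma_N\le C+2M\delta C_1(1+\Sigma_N)+4ML\,\Gamma(n,\delta).$$

The choice $\delta=1/(4MC_1)$ bounds $\Sigma_N$ independently of $N$. □

To verify regularity we use two known results.

- Hoffman's bound [17]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system. The constant depends only on the coefficient matrices.
- Globally subanalytic sets [18] include the semialgebraic sets and the graphs of analytic functions restricted to compact intervals, and they are closed under first-order definitions. A globally subanalytic function on $(0,1)$ either vanishes near 0 or is asymptotic to $ct^\sigma$ as $t\downarrow0$, with $c\ne0$ and $\sigma$ rational.

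We call $f_0$ *subanalytic* if the graph of $F$ over $\{F\le1\}$ is globally subanalytic. We also put $R(r)=\max\{d(x):F(x)\le r\}$.

**Proposition 4** *Let $f_0$ be as in (A) and subanalytic. Suppose that $f_0(x)=\varphi(Ax)+i_\Omega(x)$, where $i_\Omega$ is the indicator function of a polyhedron $\Omega$ and the linear map $A$ is constant on $S$. Then $f_0$ has growth of some rational order $\gamma>1$, and it is regular of every rational order for which it has growth. Such an order is exact if and only if $R(t^\gamma)/t\not\to0$ as $t\downarrow0$.*

If the minimizer is unique, the required representation always holds with $A=I$ and $\Omega=\mathbb R^n$.

Proof. The function $R$ is globally subanalytic on $(0,1)$ and tends to 0 at 0. This gives (6) for some rational $\gamma>1$. Fix any such $\gamma$ and a point $\hat x\in S$.

By Hoffman's bound, there is $c\ge1$ such that for all $x,x'\in\Omega$ we can find $y\in\Omega$ with

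$$\pi y=\pi x,\qquad\|y-x'\|\le c\|\pi(x-x')\|.\tag{15}$$

Since $W\subset\ker A$, we have $F(y)=F(x)$. For $x'=z\in S$, $F(x)\le t^\gamma$ and small $t$, we also have $\|\pi(x-z)\|\le d(x)\le Mt$. After replacing $M$ by $cM$, we obtain

$$K(t,z)=K(t):=t^{-1}\pi(\{F\le t^\gamma\}-\hat x)\quad\text{for all }z\in S.$$

The support function $\sigma(t,u)$ of the compact convex set $K(t)$ is globally subanalytic. For small $t$ and $\|u\|\le1$, it is bounded and $M$-Lipschitz in $u$. It therefore converges as $t\downarrow0$, pointwise and hence uniformly, to the support function of a compact convex set $K\subset W^\perp$. The Hausdorff distance between $K(t)$ and $K$ is a globally subanalytic function of $t$ that tends to 0. Thus it is at most $t^\kappa$ for some $\kappa>0$ and all small $t$.

Finally, (15) with $x=\hat x$ gives $\|\pi(x'-\hat x)\|\le d(x')\le c\|\pi(x'-\hat x)\|$ on $\Omega$. Hence $\max_{w\in K(t)}\|w\|$ is comparable to $R(t^\gamma)/t$, which proves the last assertion. □

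## 3. Application to Poisson data

For data corrupted by Poisson noise, the fidelity is

$$f_0(x)=\sum_i\Big(g_i\log\frac{g_i}{(Hx+b)_i}+(Hx+b)_i-g_i\Big)+i_\Omega(x).\tag{16}$$

The data $g$, the background $b$ and the matrix $H$ have nonnegative entries, and $H^T\mathbf1=\mathbf1$, where $\mathbf1$ is a vector of ones. The logarithmic term is omitted when $g_i=0$. The set $\Omega$ is a polyhedron in the nonnegative orthant, so a flux constraint is allowed. We assume that $f_0$ is proper. No condition is imposed on the rank of $H$ or on the solvability of $Hx+b=g$.

**Proposition 5** *The function (16) has bounded level sets and is regular of order 2. This order is exact if $\Omega$ is the nonnegative orthant and $f_0$ has a nonzero minimizer.*

Proof. Each term of (16) is nonnegative and coercive as a function of $(Hx+b)_i$, and $\langle\mathbf1,Hx\rangle=\langle\mathbf1,x\rangle$. Hence the level sets are bounded. On $\{F\le1\}$, each $(Hx+b)_i$ with $g_i>0$ stays in a compact subinterval of $(0,\infty)$, so $f_0$ is subanalytic.

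Let $H_+$ consist of the rows of $H$ with $g_i>0$, and put $Ax=(H_+x,\langle\mathbf1,x\rangle)$. On $\Omega$, the function $f_0$ differs by a constant from

$$\langle\mathbf1,x\rangle-\sum_{g_i>0}g_i\log(Hx+b)_i,$$

which depends only on $Ax$. Its gradient at $\hat x\in S$ has the form $v=\mathbf1-H_+^T\zeta$, and $\langle v,x-\hat x\rangle\ge0$ for $x\in\Omega$.

We now follow the usual route to error bounds for such functions (compare [19]). The strong convexity of $-\log$ on bounded intervals gives $c>0$ such that

$$\beta F(x)\ge\langle v,x-\hat x\rangle+c\|H_+(x-\hat x)\|^2\quad\text{when }F(x)\le1.$$

Both terms on the right are nonnegative, so $\|A(x-\hat x)\|\le C\sqrt{F(x)}$. Consequently $S=\{x\in\Omega:Ax=A\hat x\}$, and Hoffman's bound yields growth of order 2. Proposition 4 gives regularity.

If $\Omega$ is the orthant and $\hat x\ne0$, then $\langle v,\hat x\rangle=0$, so $F((1+t)\hat x)=O(t^2)$. Since $\langle\mathbf1,\cdot\rangle$ is constant on $S$, we also have $d((1+t)\hat x)\ge t\langle\mathbf1,\hat x\rangle/\sqrt n$. Thus $R(t^2)/t\not\to0$. □

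**Corollary 1** *Let $f_0$ be given by (16), let $f_1$ be real-valued and convex, and let $\mu_k=\mu_1k^{-\alpha}$ and $\nu_k=\nu_1k^{-\vartheta}$ with $\alpha,\vartheta>0$. Put $\lambda=\min\{2\alpha,\vartheta\}$ if $f_0$ has a unique minimizer, and $\lambda=\min\{\alpha,\vartheta\}$ otherwise.*

*(a) If $\lambda>2$, then*

$$\sum_k\sqrt{F_k}<\infty,\qquad F_k=o(k^{-2}),\qquad\sum_kd(x^{(k)})<\infty,\qquad d(x^{(k)})=o(1/k).$$

*If moreover the minimizer is unique, then $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$.*

*(b) If $\lambda\le2$, then $F_k=O(k^{-\lambda}\log^2k)$.*

Proof. Here $s=1/2$ and $e_k=O(k^{-\lambda})$. Apply Proposition 5, together with Proposition 3 and (6) for (a), and Proposition 2 for (b). □

**Remark.** The corollary covers the quadratic, quadratic gradient, Total Variation and hypersurface regularizers. The exponents recommended in [4] are $\alpha>1$ and $\vartheta>2$. For a unique minimizer these are precisely the exponents of case (a), so the bound $O(1/k)$ improves to $o(1/k^2)$ with no change in the algorithm.

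## 4. Sharpness of the estimates

In this section we show that the conclusion of Proposition 3 is optimal, and we examine its hypotheses. All the examples have $f_1\ge0$ and $p^{(0)}=0$, as in [4].

### 4.1. Optimality of the decay and of the tolerances

Let $f_0$ be as in (A) and regular of exact order $\gamma$. Fix $\hat x\in S$ and $w\in K\setminus\{0\}$, and put

$$u=w/\|w\|,\qquad\ell(x)=\langle u,x-\hat x\rangle.$$

Since $u\perp W$, we have $|\ell(x)|\le d(x)$.

**Lemma 4** *There are $c,\tau_0>0$ and points $y(\tau)$, $|\tau|\le\tau_0$, such that $\tau u\in\partial F(y(\tau))$, the function $\ell(y(\tau))$ is nondecreasing, and*

$$|\ell(y(\tau))|\le C|\tau|^{1/(\gamma-1)}\quad(|\tau|\le\tau_0),\qquad F(y(\tau))\ge c\tau^{1/s}\quad(0\le\tau\le\tau_0).$$

Proof. By (2), $F-\tau\ell$ has a minimizer $y=y(\tau)$ for small $|\tau|$. Then $\tau u\in\partial F(y)$, and $\ell(y(\tau))$ is nondecreasing because $\partial F$ is monotone.

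Comparison with $\hat x$ gives $F(y)\le\tau\ell(y)$. By (2), $F(y)\to0$ as $\tau\to0$. Then (6) yields $F(y)\le M|\tau|F(y)^{1/\gamma}$, and hence the first estimate.

For small $t$, regularity provides $x$ with $F(x)\le t^\gamma$ and $\ell(x)\ge t\|w\|/2$. Given a small $\tau>0$, take $t^{\gamma-1}=\tau\|w\|/4$. Then

$$\tau\ell(y)\ge\tau\ell(x)-F(x)\ge\tau t\|w\|/4.$$

The second estimate follows from $F(y)\ge(\ell(y)/M)^\gamma$. □

**Proposition 6** *Let $f_0$ be as in (A) and regular of exact order $\gamma$.*

*(a) Let $\{r_k\}$ be nonnegative and nonincreasing. There exist a real-valued convex $f_1$ and an exact Bregman sequence with $F_k\ge r_k$ for all large $k$ if and only if $\sum_kr_k^s<\infty$.*

*(b) Suppose that the minimizer of $f_0$ is unique. Then $\sum_kF_k^s<\infty$ holds for every real-valued convex $f_1$ and every sequence satisfying (3) if and only if $\sum_k(\mu_k+\nu_k^s)<\infty$.*

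Proof.

(a) Necessity follows from Proposition 3. Conversely, the numbers $\tau_k=\min\{\tau_0,(r_k/c)^s\}$ are nonincreasing and summable. Put $x^{(k)}=y(\tau_k)$, $x^{(0)}=x^{(1)}$ and

$$f_1(x)=\sum_{i\ge1}\tau_i\big(\ell(x^{(i)})-\ell(x)\big)_+,$$

where $t_+=\max\{t,0\}$. This function is convex and Lipschitz.

At $x^{(k)}$, the $i$th term has the subgradient $-\tau_iu$ if $i\le k$, and the subgradient 0 if $i>k$. Hence $p^{(k)}=-(\tau_1+\dots+\tau_k)u$ belongs to $\partial f_1(x^{(k)})$. With $q^{(k)}=\tau_ku$ the iteration is exact, and $F_k\ge c\tau_k^{1/s}=r_k$ for large $k$.

(b) Sufficiency follows from Proposition 3. If $\sum\mu_k=\infty$, take

$$f_1=0,\qquad p^{(k)}=0,\qquad\tau_k=\min\{\tau_0,\mu_k\},\qquad x^{(k)}=y(\tau_k),\qquad q^{(k)}=\tau_ku.$$

Then (3) holds and $F_k^s\ge c^s\tau_k$ is not summable.

If $\sum\nu_k^s=\infty$, take $f_1=|\ell|^\gamma/\gamma$, $x^{(0)}=\hat x$ and $\tau_j=\min\{\tau_0,\varepsilon\nu_{2j}^s\}$, with $\varepsilon>0$ to be fixed. Define

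$$\begin{aligned}
x^{(2j-1)}&=y(\tau_j),&q^{(2j-1)}&=\tau_ju,&p^{(2j-1)}&=-\tau_ju,\\
x^{(2j)}&=y(-\tau_j),&q^{(2j)}&=-\tau_ju,&p^{(2j)}&=0.
\end{aligned}$$

All residuals $\eta^{(k)}$ vanish. By Young's inequality, $\sigma u\in\partial_\nu f_1(x)$ whenever

$$\nu\ge|\ell(x)|^\gamma/\gamma+s|\sigma|^{1/s}-\sigma\ell(x).$$

At steps $2j-1$ and $2j$, Lemma 4 bounds the right-hand side by $C\tau_j^{1/s}$. For small $\varepsilon$ this is at most $\nu_{2j}\le\nu_{2j-1}$, so (3) holds. Finally, $F_{2j-1}^s\ge c^s\tau_j$, and $\sum\tau_j=\infty$ because $\{\nu_k\}$ is nonincreasing. □

Consider in particular a Poisson problem on the orthant with a unique, nonzero minimizer, and positive power tolerances. Then $\alpha>1$ and $\vartheta>2$ are necessary and sufficient to guarantee $\sum\sqrt{F_k}<\infty$ for all real-valued convex regularizers. The examples in the proof of (b) also show that the exponent $\lambda$ in Corollary 1(b) cannot be increased for such a problem.

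### 4.2. The role of the hypotheses

*Finiteness of the regularizer.* Let $F(x)=x^2/2+i_{[0,\infty)}(x)$ on $\mathbb R$, and let $\{\tau_k\}$ be positive, nonincreasing and square summable. The function $f_1(x)=\sum_i\tau_i(\tau_i-x)_+$ is finite on $[0,\infty)$, so (A) holds. As in Proposition 6(a), $x^{(k)}=\tau_k$ is an exact Bregman sequence. Without (B), therefore, every positive nonincreasing summable sequence occurs as $\{F_k\}$, and the summability given by (5) cannot be improved.

*Several minimizers.* The term $\mu_k\operatorname{diam}S$ cannot be removed from $e_k$. On $\mathbb R^2$, take $F(x)=x_2^2/2+i_{[-1,1]}(x_1)$, which is regular of order 2. For an integer $m\ge2$, take the convex differentiable function

$$f_1(x)=\tfrac12\big((x_1)_+^m-x_2\big)_+^2+\tfrac12\big((-x_1)_+^m+x_2\big)_+^2.$$

Put $w_0=0$, $w_k=\varepsilon/k$, $\tau_k=w_{k-1}+w_k$ and $\sigma_k=(2\tau_k+w_k)^{1/m}$, with $\varepsilon>0$ so small that $\sigma_k\le1$. Let $x^{(0)}=0$, $x^{(k)}=(-1)^k(\sigma_k,\tau_k)$ and $q^{(k)}=(-1)^k(0,\tau_k)$. Then

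$$p^{(k)}=\nabla f_1(x^{(k)})=(-1)^k\big(m\sigma_k^{m-1}(\tau_k+w_k),\,-w_k\big).$$

The second component of $\eta^{(k)}$ vanishes, and the first is $O((\varepsilon/k)^{2-1/m})$. However, $\sum\sqrt{F_k}=\infty$. Since $m$ is arbitrary, no exponent $\alpha<2$ guarantees (9) for this fidelity, even when $\nu_k=0$.

## 5. Conclusions

We have determined the worst-case decay of the Bregman iteration over all real-valued convex regularizers, for every coercive fidelity that is regular of exact order $\gamma$. It is described by the summability of $F_k^{1-1/\gamma}$. For a unique minimizer, we have also characterized the nonincreasing tolerances that preserve this decay. For Poisson data with a unique minimizer, the power tolerances of [4] give the rate $o(1/k^2)$.

The lower bounds use specially constructed regularizers, so a particular one, such as the Total Variation, may behave better. The constant of Lemma 3 grows very quickly with $n$, and the results are asymptotic statements for fixed data. They do not provide a stopping rule for noisy data. We have not determined the exact tolerance condition when there are several minimizers, or the best logarithmic factor in (7).

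## Appendix A.

We give the proof of Lemma 3. It follows from a statement about matrices that is better suited to induction on the dimension.

**Claim.** *For $n\ge0$ and $\delta>0$ there is $\Gamma(n,\delta)\ge1$ with the following property. Let*

$$B_{ji}=\langle P_j,\theta_i\rangle+c_j-z_i,\qquad1\le i,j\le N,$$

*where $P_j,\theta_i\in\mathbb R^n$, $\|\theta_i\|\le1$ and $c_j,z_i\in\mathbb R$. Suppose that $B_{ii}\ge0$ for all $i$, and $B_{ji}\le0$ for $j>i$. Then*

$$\sum_iB_{ii}\le\delta\Lambda+\Gamma(n,\delta)\,m,\qquad\text{where }\Lambda=\sum_{j<N}\|P_{j+1}-P_j\|,\quad m=\max_{i,j}B_{ji}.$$

To deduce Lemma 3, let $\bar P_i$ be the projection of $P_i$ onto $\operatorname{conv}\{P_{i+1},\dots,P_{N+1}\}$. Let $\theta_i$ be the unit vector along $P_i-\bar P_i$, or 0 if these points coincide. The matrix $B_{ji}=\langle P_j-\bar P_i,\theta_i\rangle$ satisfies the hypotheses of the claim. Its diagonal entries are the distances in Lemma 3, and no entry exceeds $\max_{i,j}\|P_i-P_j\|$.

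Proof of the claim. For $n=0$ we have $c_{i+1}\le z_i$, so

$$\sum_i(c_i-z_i)\le c_1-z_N\le m.\tag{A.1}$$

Let $n\ge1$, and put $\Gamma'=\Gamma(n-1,\delta/3)$ and $\varepsilon=\delta/(6\Gamma')$. For an interval $I$ of indices, define $\Lambda(I)$ and $m(I)$ using only the indices in $I$. Call $I$ *flat* if all $\theta_i$, $i\in I$, lie within distance $\varepsilon$ of one affine hyperplane.

*(a) Flat intervals.* Let $I$ be flat, let $\theta_i'$ be the projection of $\theta_i$ onto the hyperplane, and put $l_j=\sum_{h<j}\|P_{h+1}-P_h\|$. For $i,j\in I$ define

$$B'_{ji}=B_{ji}+\langle P_j-P_i,\theta_i'-\theta_i\rangle-\varepsilon(l_j-l_i).$$

Then $B'_{ii}=B_{ii}$, $B'_{ji}\le0$ for $j>i$, and every entry is at most $m(I)+2\varepsilon\Lambda(I)$.

Let $E$ be the linear subspace parallel to the hyperplane. Up to terms depending only on $i$ or only on $j$, we have $B'_{ji}=\langle\Pi_EP_j,\Pi_E\theta_i\rangle$. The induction hypothesis therefore gives

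$$\sum_{i\in I}B_{ii}\le\frac{2\delta}3\Lambda(I)+\Gamma'm(I).$$

*(b) Decomposition.* Starting from the first index, remove successively the shortest initial intervals $I_1,I_2,\dots$ that are not flat, until the remainder is flat or empty. Each $I_r$ becomes flat when its last index is deleted. With $m_r=m(I_r)$ and $\Lambda_r=\Lambda(I_r)$, part (a) gives

$$\sum_iB_{ii}\le\frac{2\delta}3\Lambda+\Gamma'm+(\Gamma'+1)\sum_rm_r.\tag{A.2}$$

*(c) The sum of the $m_r$.* Since $I_r$ is not flat, we can choose $n+1$ of its vectors $\theta_i$ so that each one after the first is at distance more than $\varepsilon$ from the affine hull of the preceding ones. Hence $\Theta_r=\operatorname{conv}\{\theta_i:i\in I_r\}$ has volume at least $\varepsilon^n/n!$. For $i,j\in I_r$, the identity

$$B_{ji}+B_{ij}=B_{ii}+B_{jj}+\langle P_j-P_i,\theta_i-\theta_j\rangle$$

gives $B_{ji}\ge-m_r-2\Lambda_r$.

Choose $i_r,j_r\in I_r$ with $B_{j_ri_r}=m_r$, and put

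$$\lambda=\min\Big\{\frac14,\frac{\delta}{12(\Gamma'+1)}\Big\},\qquad E_r=(1-\lambda)\theta_{i_r}+\lambda\Theta_r.$$

Each $E_r$ lies in the unit ball and has volume at least $(\lambda\varepsilon)^n/n!$.

Fix $\theta$. For every $r$ with $\theta\in E_r$, write $\theta=\sum_{i\in I_r}w_i\theta_i$ as a convex combination with $w_{i_r}\ge1-\lambda$, and set

$$\chi_r=\langle P_{j_r},\theta\rangle+c_{j_r},\qquad\zeta_r=\sum_{i\in I_r}w_iz_i.$$

For two such indices $r,r'$,

$$\chi_{r'}-\zeta_r=\sum_{i\in I_r}w_iB_{j_{r'}i}.$$

This number is always at most $m$, and it is nonpositive if $r'>r$. For $r'=r$ it is at least

$$(1-\lambda)m_r-\lambda(m_r+2\Lambda_r)\ge m_r/2-2\lambda\Lambda_r.$$

Apply the telescoping argument (A.1) to those $r$ for which the last expression is positive. We obtain

$$\sum_{r:\,\theta\in E_r}(m_r/2-2\lambda\Lambda_r)_+\le m.$$

Integration over the unit ball, whose volume is at most $2^n$, gives

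$$\sum_rm_r\le4\lambda\Lambda+2\,n!\Big(\frac2{\lambda\varepsilon}\Big)^nm.$$

Since $4\lambda(\Gamma'+1)\le\delta/3$, substitution in (A.2) proves the claim. □

## Appendix B.

We show that regularity cannot be replaced by growth in Proposition 3. We construct real-valued convex functions $F\ge\|\cdot\|^2$ and $f_1\ge0$ on $\mathbb R^2$, with $F(0)=0$, and an exact Bregman sequence with $\sum\sqrt{F_k}=\infty$. The geometry is inspired by the nested convex sets in the counterexample of [20].

Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\rho_h=1+h^{-1/2},\qquad P_h=\rho_h\exp(\mathrm i\sqrt h),\qquad\theta_h=\exp\big(\mathrm i(\sqrt h-h^{-1/2})\big).$$

Taylor expansion gives

$$\langle\theta_h,P_h\rangle=\rho_h-\frac1{2h}+o(1/h),\qquad a_h:=\langle\theta_h,P_{h-1}-P_h\rangle\sim\frac3{8h}.$$

Let $h$ be large and $j>h$. If $\sqrt j\le\sqrt h+1$, then $\langle\theta_h,P_j\rangle<\langle\theta_h,P_h\rangle$, because both the radius and the positive cosine decrease. For all other $j$ we have $\rho_j\le1+(\sqrt h+1)^{-1}=\rho_h-1/h+o(1/h)$. Thus there is $h_0\ge1$ such that, for $h>h_0$,

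$$0<a_h\le1,\qquad\varepsilon_h:=\inf_{j>h}\langle\theta_h,P_h-P_j\rangle>0.$$

For $h>h_0$, choose positive integers $T_h$ recursively, and put

$$\tau_h=\frac{a_h}{2T_h},\qquad v_h=\frac{P_{h-1}-P_h}{T_h},\qquad y_h=\tau_h\theta_h.$$

Take $T_h$ so large that, for all $h_0<j<h$,

$$\|v_j\|\tau_h\le\tau_j^2,\qquad\|v_h\|\le\tau_j,\qquad4\tau_h\le\tau_ja_j,\qquad\tau_h\le2^{j-h}\tau_j\varepsilon_j.\tag{B.1}$$

With $\ell_h(x)=\langle P_h,x\rangle-\sum_{j>h}\tau_ja_j$ for $h\ge h_0$, define

$$F(x)=\max\Big\{\|x\|^2,\ \sup_{h>h_0}\big(\langle v_h,x\rangle-\tau_h^2\big)\Big\},\qquad f_1=\sup_{h\ge h_0}\ell_h-\ell_{h_0}.$$

Both functions are finite and convex. Since $\langle v_h,y_h\rangle=2\tau_h^2$, the first two conditions in (B.1) give $F(y_h)=\tau_h^2$ and $v_h\in\partial F(y_h)$.

We also have $\ell_{h-1}(y_h)=\ell_h(y_h)$. The last two conditions in (B.1) give

$$\ell_j(y_h)-\ell_h(y_h)\le
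\begin{cases}
4\tau_h-\tau_{h-1}a_{h-1}\le0,&h_0\le j<h-1,\\
-\tau_h\varepsilon_h+\sum_{i>h}\tau_i\le0,&j>h.
\end{cases}$$

Hence $\partial f_1(y_h)$ contains the segment from $P_{h-1}-P_{h_0}$ to $P_h-P_{h_0}$.

Start from $x^{(0)}=y_{h_0+1}$ and $p^{(0)}=0$. For $h=h_0+1,h_0+2,\dots$, perform $T_h$ steps with $x^{(k)}=y_h$, $q^{(k)}=v_h$ and $p^{(k)}=p^{(k-1)}-v_h$. This is an exact Bregman sequence, and

$$\sum_{k\ge1}\sqrt{F_k}=\sum_{h>h_0}T_h\tau_h=\frac12\sum_{h>h_0}a_h=\infty.$$
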